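\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\cA{\mathcal A}
\newcommand\cG{\mathcal G}
\newcommand\cN{\mathcal N}
\newcommand\cO{\mathcal O}
\newcommand\cU{\mathcal U}
\newcommand\cZ{\mathcal Z}
\DeclareMathOperator\Gr{Gr}
\DeclareMathOperator\Hom{Hom}
\DeclareMathOperator\End{End}
\DeclareMathOperator\ch{ch}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\newtheorem{problem}[prop]{Problem}

\title{Gaussian cubature rules with a prescribed node and K3 surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
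For a non-degenerate measure on the line, each point is a node of exactly one Gaussian rule of a given even degree. In the plane, general moments admit no Gaussian rule of degree $2d\geq10$. For every $d\geq3$ we show that there is a measure with algebraic density on an open subset of the plane such that each point of this set is a node of exactly two Gaussian rules of degree $2d$, nodes at infinity being allowed. The rules are the real points of a K3 surface of genus $(d+1)(d+2)$. If complex moments are allowed, the general K3 surface of this genus occurs, which extends Mukai's theorem for genus $20$ to infinitely many genera. Conversely, a smooth projective surface of complex rules with at most two members through each point is a K3 surface.
\end{abstract}
\maketitle

\section{Introduction}

A cubature rule for a positive measure $\mu$ on $\R^n$ replaces integration by a finite weighted sum that is correct for all polynomials up to some degree. One would like to use as few nodes as possible, and to be free to choose one of them. We study when both can be achieved in the plane.

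We identify polynomials of degree at most $2d$ on $\R^n$ with forms of degree $2d$ in $x_0,\dots,x_n$. Nodes may then lie at infinity. A form is evaluated at a chosen representative of a point of $\PP^n$.

\begin{df}
The measure $\mu$ is \textbf{non-degenerate} in degree $d$ if its moments up to degree $2d$ are finite and $\int p^2\,d\mu>0$ for all real $p\neq0$ of degree at most $d$. A \textbf{Gaussian rule} of degree $2d$ for $\mu$ is a set $Z\subset\PP^n(\R)$ of $\binom{n+d}{n}$ \textbf{nodes}, with weights $w(z)>0$, such that
\[
\int f\,d\mu \ =\ \sum_{z\in Z}w(z)f(z)\qquad\text{whenever }\deg f\leq 2d.
\]
\end{df}

Fewer nodes are impossible, since some $p\ne0$ of degree at most $d$ would vanish on all of them. For the same reason the nodes of a Gaussian rule are an interpolation set in degree $d$, so they determine the weights.

For $n=1$ every point is a node of exactly one Gaussian rule. Blekherman, Kummer, Riener, Schweighofer and Vinzant \cite{BKRSV} derived this classical fact from determinantal formulas for a polynomial $F(x,y)$ whose roots in $x$ are the other nodes of the rule through $y$. Their work has been extended to several prescribed nodes \cite{NZ} and to matrix-valued measures \cite{ZZ}, both on the line.

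For $n=2$, which we assume until Section~\ref{sec:more}, the situation is different. A rule has $N=\binom{d+2}{2}$ nodes and depends on $3N$ parameters. When $d\geq5$ this is less than the number of moments, so in general there is no Gaussian rule at all. Special measures that have Gaussian rules in every even degree were found by Morrow and Patterson \cite{MP} and by Schmid and Xu \cite{SX}. Huang \cite{Hua} has recently shown that for well-behaved weights on most centrally symmetric convex bodies, $N$ nodes are not enough even asymptotically. To prescribe a node freely we need much more than one rule, namely a two-parameter family. It is convenient to study such families over $\C$. Write $R=\C[x_0,x_1,x_2]$.

\begin{df}
A linear functional $L$ on $R_{2d}$ is \textbf{non-degenerate} if the bilinear form $L(pp')$ on $R_d$ is non-degenerate. A \textbf{complex rule} for $L$ is a subscheme $Z\subset\PP^2$ of length $N$ such that $L$ annihilates every form of degree $2d$ vanishing on $Z$. Its nodes are the points of $Z$.
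\end{df}

The complex rules are the points of a projective scheme $\cG(L)$, embedded in a Grassmannian as recalled in Section~\ref{sec:pf}. If $L$ is integration against $\mu$, its real points are the Gaussian rules. Reduced complex rules are also the ways of writing the ternary form dual to $L$ as a sum of $N$ powers of linear forms. In that language $\cG(L)$ is known for general $L$. By theorems of Mukai it is a Fano threefold for $d=2$ \cite{Mu1} and a general K3 surface of genus $20$ for $d=3$ \cite{Mu2}. It consists of $16$ points for $d=4$ \cite{RS}, and it is empty for $d\geq5$.

We show that Mukai's K3 surfaces are the first term of an infinite series, and that the whole series is realized by positive measures. A K3 surface of genus $g$ is a smooth K3 surface with a primitive ample class of square $2g-2$. Such surfaces have an irreducible moduli space $\mathcal F_g$ of dimension $19$, and the very general one has Picard number one \cite{Huy}.

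\begin{thm}\label{thm:main}
Let $d\geq3$ and $g=(d+1)(d+2)$.
\begin{itemize}
\item[(a)] A general K3 surface of genus $g$ is isomorphic to $\cG(L)$ for a non-degenerate functional $L$ on $R_{2d}$.
\item[(b)] There is a real ternary form $\Delta$ of degree $4d+6$ such that the measure
\[
d\mu\ =\ \frac{dx_1\,dx_2}{\sqrt{\Delta(1,x_1,x_2)}}\qquad\text{on }\{\Delta>0\}\subset\R^2
\]
is non-degenerate in degree $d$, and its Gaussian rules of degree $2d$ are the real points of a K3 surface of genus $g$. A point $y\in\PP^2(\R)$ is a node of exactly two, one or none of these rules according as $\Delta(y)$ is positive, zero or negative.
\end{itemize}
\end{thm}

Part (a) for $d=3$ is Mukai's theorem. To our knowledge both parts are new for $d\geq4$. The form $\Delta$ depends on $d$, and we obtain it by a deformation argument rather than by a formula.

Our second theorem explains why the number two and K3 surfaces appear. Let $F(x,y)$ be the reproducing kernel of $L$, defined by $L(F(\cdot,y)p)=p(y)$ for $p\in R_d$. On the line this is, up to a scalar, the polynomial of \cite{BKRSV}.

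\begin{thm}\label{thm:conv}
Let $d\geq1$, let $g=(d+1)(d+2)$, and let $L$ be a non-degenerate functional on $R_{2d}$.
\begin{itemize}
\item[(a)] If $F(\cdot,y)$ is irreducible over $\C$, then $y$ is a node of at most two complex rules or of infinitely many.
\item[(b)] Let $X\subset\cG(L)$ be an irreducible closed surface. Then every point of $\PP^2(\C)$ is a node of a member of $X$. If a general point is a node of $\tau$ members, then $X$ has Pl\"ucker degree $(g-1)\tau$.
\item[(c)] Suppose in (b) that $\tau\leq2$ and that no point is a node of infinitely many members of $X$. Then $\tau=2$, and the normalization of $X$ has trivial dualizing sheaf and $H^1(\cO)=0$. In particular, if $X$ is smooth, it is a K3 surface of degree $2g-2$.
\end{itemize}
\end{thm}

By (a), the hypothesis $\tau\le2$ holds whenever $\dim\cG(L)=2$ and $F(\cdot,y)$ is irreducible for one $y$.

Theorem~\ref{thm:conv} is proved in Section~\ref{sec:surf}. In Section~\ref{sec:scroll} we write down a positive definite functional whose rules form a singular surface, and in Section~\ref{sec:smooth} we smooth this surface to prove Theorem~\ref{thm:main}. The singular surface is a multiplicative variant of the tangent surface of a rational normal curve, whose role as a degenerate K3 surface is familiar from work on syzygies \cite{AFPRW}. The method of smoothing follows \cite{CLM}. Section~\ref{sec:more} gives an elementary construction of a different kind, valid in any number of variables.

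\section{Pfaffian Representation}\label{sec:pf}

The description of $\cG(L)$ in this section goes back to Mukai and to Ranestad and Schreyer \cite{Mu1,Mu2,RS}. We include proofs because we need it for special $L$ and over $\R$. Throughout,
\[
m=d+1,\qquad g=m(m+1)=2N.
\]

Let $L$ be non-degenerate and let $J\subset R$ be the ideal spanned by the forms $f$ with $L(fR_{2d-\deg f})=0$. Then $R/J$ is an Artinian Gorenstein ring with socle in degree $2d$. We have $J_d=0$ and $\dim J_m=2m+1$. Put $V=J_m^*$. By the structure theorem of Buchsbaum and Eisenbud \cite{BE}, the ideal $J$ is generated by the submaximal Pfaffians of an alternating matrix $M$, and the minimal resolution of $R/J$ is self-dual. Generators have degree at least $m$, relations have degree at least $m+1$, and duality exchanges the degrees $a$ and $2m+1-a$. Hence the resolution is
\begin{equation}\label{eq:BE}
0\to R(-2m-1)\to V\otimes R(-m-1)\xrightarrow{\ M\ }V^*\otimes R(-m)\to R.
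\end{equation}
So $M(x)=x_0M_0+x_1M_1+x_2M_2$ is an alternating form on $V$ of rank $2m$ for every $x\neq0$. We call such an $M$ a \textbf{regular net}. The kernel of $M(x)$ is spanned by the evaluation $\kappa(x)\in V$, and $\kappa\colon\PP^2\to\PP(V)$ is a morphism given by linearly independent forms of degree $m$.

Conversely, by the same theorem, the Pfaffians of a regular net generate an ideal $J$ with resolution \eqref{eq:BE}. The functional $L$ with kernel $J_{2d}$ is then non-degenerate. It is unique up to a scalar and depends continuously on $M$. All of this also holds over $\R$.

Let $0\to\cU\to V\otimes\cO\to Q\to0$ be the tautological sequence on $\Gr=\Gr(m,V)$, and put $E=\cU^*$ and $H=\det E$. We define $\cG(L)\subset\Gr$ as the zero scheme of $M_0,M_1,M_2$, viewed as sections of $\Lambda^2E$. Its points are the $m$-dimensional subspaces $U\subset V$ that are isotropic for every $M(x)$. For such $U$, let $Z_U\subset\PP^2$ be the scheme defined by $U^\perp\subset J_m$. Thus $y\in Z_U$ if and only if $\kappa(y)\in U$.

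\begin{lem}\label{lem:dict}
The map $U\mapsto Z_U$ is a bijection from the points of $\cG(L)$ to the complex rules. If $L$ is real and positive definite, the real points correspond to the rules with $N$ distinct real nodes and positive weights.
\end{lem}

\begin{proof}
Let $A_U(x)\colon U\to U^\perp$ be the restriction of $M(x)$. In a basis adapted to $U$, the $m+1$ Pfaffians spanning $U^\perp$ are the maximal minors of $A_U$. At a point of $Z_U$ the kernel of $A_U$ is the line spanned by $\kappa$. If $Z_U$ contained an irreducible curve, then $\kappa$ would be given on it by minors of $A_U$ of degree $m-1$. This is impossible because $\kappa^*\cO(1)=\cO(m)$. So $Z_U$ is finite. By the Hilbert--Burch theorem it has length $N$, and its saturated ideal is generated by $U^\perp$ and hence lies in $J$. Thus $Z_U$ is a complex rule, and it determines $U$.

Conversely, let $Z$ be a complex rule with ideal $I$. Then $I\subset J$, so $I_d=0$. Since $Z$ has length $\dim R_d$, the ideal $I$ is generated by the maximal minors of an $(m+1)\times m$ matrix $A$ of linear syzygies. These are syzygies of $J$ as well. Therefore $A$ is the restriction $U\to I_m$ of $M$ to an $m$-dimensional subspace $U\subset V$. As $A$ has corank at most one everywhere, its kernel over the scheme $Z$ is a line subbundle, which must be the one spanned by $\kappa$. Hence $U^\perp\subset I_m$, and equality holds by dimension. So $U$ is isotropic and $Z=Z_U$.

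Finally let $L$ be positive definite and $U$ real. Choose a real linear form with no zero on $Z_U$. It identifies the real forms of degree $d$ with the real coordinate algebra of $Z_U$, and $L$ with a functional on this algebra that is positive on the square of each nonzero element. The algebra is therefore $\R^N$, and the functional has positive coefficients.
\end{proof}

Let $\cZ\subset\cG(L)\times\PP^2$ be the family of the schemes $Z_U$, with projections $\pi$ to $\cG(L)$ and $\rho$ to $\PP^2$. We use the same letters after any base change. The Hilbert--Burch complexes form a resolution
\begin{equation}\label{eq:HB}
0\to\cU(-m-1)\to Q^*(-m)\to\cO\to\cO_\cZ\to0,
\end{equation}
where twists refer to $\PP^2$. So $\pi$ is finite and flat of degree $N$. The ideal of $\cZ$ is locally generated by two elements, since $A_U$ has corank at most one. Moreover
\begin{equation}\label{eq:dual}
\pi_*\cO_\cZ(d)=R_d\otimes\cO\qquad\text{and}\qquad\omega_\pi\cong\cO_\cZ(2d).
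\end{equation}
The first equality follows from \eqref{eq:HB}. For the second, note that $L$ factors through $\pi_*\cO_\cZ(2d)$. Thus $G\mapsto(f\mapsto L(Gf))$ defines a map $\cO_\cZ(2d)\to\omega_\pi$. After twisting by $-d$ and pushing forward, it becomes the isomorphism $R_d\to R_d^*$ given by $L$.

\section{Surfaces of Rules}\label{sec:surf}

In this section we prove Theorem~\ref{thm:conv}. Prescribing a node reduces $M$ to a net of even size whose Pfaffian is $F(\cdot,y)$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
The covectors $M(x)\kappa(y)$ span a plane in $V^*$, because $M(y)\kappa(y)=0$ and $\kappa$ contracts no line. Let $T\subset V$ be the annihilator of this plane. The net descends to the $2d$-dimensional space $\bar V=T/\C\kappa(y)$, and the rules through $y$ correspond to its isotropic subspaces $\bar U=U/\C\kappa(y)$ of dimension $d$.

For such a rule $A_U$ is block triangular. One diagonal block is a column of two linear forms $l_1,l_2$ defining $y$. The other is the square matrix $\bar A\colon\bar U\to\bar U^\perp$. Thus $l_1\det\bar A$ and $l_2\det\bar A$ are among the maximal minors, and so are nonzero elements of $J$. It follows that $L(p\det\bar A)=0$ for all $p\in R_d$ with $p(y)=0$. Hence $\det\bar A$ is a nonzero multiple of $F(\cdot,y)$.

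Fix $x'$ with $F(x',y)\neq0$. Then $M(x')$ is invertible on $\bar V$, and $\bar U$ is invariant under all operators $M(x')^{-1}M(x)$. Their determinant on $\bar U$ is irreducible as a polynomial in $x$, so $\bar U$ has no proper nonzero invariant subspace. Two different rules through $y$ therefore give complementary subspaces $\bar U_1,\bar U_2$. A third one is the graph of a map $\varphi\colon\bar U_1\to\bar U_2$ with $\varphi\neq0$. Isotropy of the graph is a linear condition on $\varphi$, so every multiple of $\varphi$ gives a rule.
\end{proof}

The proof also shows that $Z_U$ is reduced at each node $y$ with $F(y,y)\neq0$. This applies to general $y$, since $L(F(x,x))=N$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Pull $\cZ$ back to a resolution of $X$. Let $h$ be the class of a line in $\PP^2$ and put $\tau'=2\ch_2(E)$. Then
\[
\ch\cU=m-H+\tau'/2,\qquad \ch Q^*=m+1-H-\tau'/2,
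\]
and \eqref{eq:HB} gives
\begin{equation}\label{eq:class}
[\cZ]=\ch_2(\cO_\cZ)=Nh^2+Hh+\tau',\qquad \ch_4(\cO_\cZ)=\tfrac14(2g+1)\tau'h^2.
\end{equation}
In particular $\rho$ has degree $\tau'$. By the observation above, $\pi$ is \'etale along a general fibre of $\rho$. So this fibre is reduced and $\tau'=\tau$.

By \eqref{eq:dual}, the normal bundle of $\cZ$ has $c_1=(2m+1)h$. Its second Chern class has degree $[\cZ]^2=H^2+g\tau$. The Riemann--Roch theorem for a regular embedding \cite[Chapter 18]{Ful} gives $\ch_4(\cO_\cZ)=(2c_1^2-c_2)/12$. Since $(2m+1)^2=4g+1$, comparison with \eqref{eq:class} yields
\[
3(2g+1)\tau\ =\ 2(4g+1)\tau-H^2-g\tau.
\]
Thus $H^2=(g-1)\tau$. As $H^2>0$, we have $\tau>0$, and $\rho$ is surjective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(c)]
Pull $\cZ$ back to the normalization $S$ of $X$. Then $\cZ$ is Cohen--Macaulay and $\rho$ is finite, hence flat, of degree at most two. So $\cZ$ is a plane or a double plane. In both cases it is Gorenstein and $\omega_\cZ$ is a twist of $\cO_\cZ$. Since $\pi$ is flat, $S$ is Gorenstein. By \eqref{eq:dual} we have $\pi^*\omega_S\cong\cO_\cZ(c)$ for some integer $c$. Intersecting with $h$ and with $H$ and using \eqref{eq:class}, we find
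\[
K_S\cdot H=c\tau,\qquad N\,K_S\cdot H=cH^2=c(2N-1)\tau.
\]
Hence $c=0$ and $\omega_\cZ\cong\cO_\cZ(2d)$. It follows that $\tau=2$ and that
\begin{equation}\label{eq:double}
\cZ\ \text{ is the double plane }\ \zeta^2=\Delta(x)\ \text{ for a form $\Delta$ of degree }4d+6.
\end{equation}
Pushing forward $(\pi^*\omega_S)(d)\cong\cO_\cZ(d)$ gives $\omega_S^{\oplus N}\cong\cO_S^{\oplus N}$, so $\omega_S$ is trivial. Finally, $H^1(\cO_S)^{\oplus N}=H^1(\cO_\cZ(d))=0$ by \eqref{eq:dual} and \eqref{eq:double}.
\end{proof}

\section{A Singular Surface of Rules}\label{sec:scroll}

In this section and the next we assume $d\geq3$, that is, $m\geq4$. Fix an irrational multiple $\theta$ of $\pi$ with
\[
\frac{\pi}{m+1}<\theta<\frac{\pi}{m},
\]
and put $q=\exp(2\sqrt{-1}\,\theta)$ and $[k]=\sin k\theta$. Let $V$ have basis $e_0,\dots,e_{2m}$ and let $v(t)=\sum_i t^ie_i$. We identify a bilinear form $\beta$ on $V$ with the polynomial $\beta(v(s),v(t))$, which has degree at most $2m$ in each variable. The polynomial
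\[
P(s,t)\ =\ \prod_{|j|<m}(t-q^js)\ =\ \sum_{i=0}^{2m-1}c_i\,s^it^{2m-1-i}
\]
is antisymmetric. Our net of alternating forms is
\begin{equation}\label{eq:net}
M(x)\ =\ \bigl(x_0+x_1(s+t)+x_2st\bigr)\,P(s,t).
\end{equation}
Put $c_{-1}=c_{2m}=0$ and $b_i=c_i+c_{i-1}$. All entries of the net vanish except
\begin{equation}\label{eq:entries}
M_0(e_i,e_{2m-1-i})=c_i,\qquad M_1(e_i,e_{2m-i})=b_i,\qquad M_2(e_i,e_{2m+1-i})=c_{i-1}.
\end{equation}
The $q$-binomial theorem gives
\[
c_0=1,\qquad \frac{c_i}{c_{i-1}}=-\frac{[2m-i]}{[i]},\qquad b_i=2\cos(m\theta)\frac{[m-i]}{[2m-i]}\,c_i .
\]
By the choice of $\theta$, the numbers $c_i$ and $b_i$ are positive for $0\le i<m$. For $1\le i<m$ put $\gamma_i=b_{i-1}b_i/c_{i-1}^2$. Then
\[
\frac{4\cos^2(m\theta)}{\gamma_i}\ =\ -\frac{[i][2m+1-i]}{[m-i][m-i+1]}\ =\ 1-\frac{2[m][m+1]}{\cos\theta-\cos(2m-2i+1)\theta},
\]
so the $\gamma_i$ are pairwise distinct.

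We let $\C^*$ act on $e_i$ with weight $i$. We give $V$ the real structure whose conjugation is $\sigma(\sum a_ie_i)=\sum\bar a_ie_{2m-i}$. It sends $M_0,M_1,M_2$ to $-M_2,-M_1,-M_0$. So the net is defined over $\R$ after a linear change of the coordinates $x$.

\begin{lem}\label{lem:pos}
The net \eqref{eq:net} is regular, and its functional $L_0$ can be scaled to be real and positive definite.
\end{lem}

\begin{proof}
Consider all alternating nets of the shape \eqref{eq:entries} in which the $c_i$ and $b_i$ with $i<m$ are arbitrary positive numbers. They form a connected family, with the same real structure. For each of them, the locus in $\PP^2$ where the rank is less than $2m$ is closed and $\C^*$-invariant. It contains none of the three fixed points, by \eqref{eq:entries}, so it is empty. Hence all functionals in the family are non-degenerate, and it suffices to find one that is definite.

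Take the real irreducible representation of $SO(3)$ of dimension $2m+1$, with the net $\langle xu,u'\rangle$ for $x\in\mathfrak{so}(3)$. In its complexification choose unit weight vectors $e_i$ of weight $m-i$ with $\bar e_i=e_{2m-i}$. Adjust the phases of $e_{m-1},\dots,e_0$ so that the lowering operator maps $e_i$ to a positive multiple of $e_{i+1}$ for $i<m$. This exhibits the net as a member of the family, with $b_i=m-i$. Its functional is $SO(3)$-invariant, and is therefore a multiple of integration over the sphere.
\end{proof}

For $t\in\C^*$ let
\[
U_t\ =\ \operatorname{span}\bigl(v(t),v(qt),\dots,v(q^{m-1}t)\bigr).
\]
The Pl\"ucker coordinate of $U_t$ with index set $I$ is $t^{\sum I}$ times a nonzero Vandermonde determinant. So the closure $D$ of $\{U_t\}$ is a rational normal curve of degree $g$. It spans a space $\PP^g$, with coordinates in which $U_t=(1:t:\dots:t^g)$.

The spaces $U_t$ and $U_{qt}$ share a hyperplane, so the line $\ell_t$ joining them lies in $\Gr$. The net vanishes on the pair $v(q^it),v(q^jt)$ whenever $|i-j|<m$. Being alternating, it vanishes on every subspace in $\ell_t$. Let $\ell_0$ and $\ell_\infty$ be the tangent lines of $D$ at $0$ and $\infty$. We obtain a surface
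\[
X\ =\ \bigcup_{t\in\PP^1}\ell_t\ \subset\ \cG(L_0).
\]
Since $\sigma U_t=U_{1/\bar t}$, this surface is real, and so is each line $\ell_t$ with $|t|=1$.

Let $\eta\colon\widetilde X\to X$ be the natural map from the $\PP^1$-bundle with fibres $\ell_t$. Let $C_1,C_2\subset\widetilde X$ be the sections given by $U_t$ and $U_{qt}$.

\begin{lem}\label{lem:sing}
The surface $X$ is obtained from $\widetilde X$ by identifying both $C_1$ and $C_2$ with $D$. It is a local complete intersection of degree $2g-2$, smooth outside $D$, with $\omega_X\cong\cO_X$ and $H^1(\cO_X)=0$.
\end{lem}

\begin{proof}
The map $t\mapsto\{t,qt\}$ embeds $\PP^1$ in the symmetric square of $D$, and subschemes of length four of $D$ are linearly independent. So $\eta$ is an isomorphism over $X\setminus D$.

Consider the affine chart of $\PP^g$ centred at $U_0$. The point $(1:u:\cdots)$ of $\ell_t$ has $k$th coordinate
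\[
u^k-(u-t)(u-qt)\,h_{k-2}(u,t,qt),
\]
where $h_j$ is the complete homogeneous symmetric polynomial. Put $\alpha=(u-qt)/(1-q)$ and $\beta=q(t-u)/(1-q)$, so that $u=\alpha+\beta$. The coordinates lie in the ring
\begin{equation}\label{eq:ring}
\C[u]+\alpha\beta\,\C[\alpha,\beta]\ =\ \{f\in\C[\alpha,\beta]:f(u,0)=f(0,u)\},
\end{equation}
and those with $k\le 3$ generate it. With $y=\alpha\beta$ and $z=\alpha\beta(\alpha-\beta)$, this chart of $X$ is the hypersurface
\begin{equation}\label{eq:hyp}
z^2=y^2(u^2-4y).
\end{equation}
The chart centred at $U_\infty$ is similar. This proves the local assertions, and shows that $C_1$ and $C_2$ meet transversally in two points. Taking the difference of the restrictions to $C_1$ and $C_2$ gives an exact sequence
\begin{equation}\label{eq:norm}
0\to\cO_X\to\eta_*\cO_{\widetilde X}\to\cO_D(-2)\to0,
\end{equation}
where $\cO_D(k)$ denotes the line bundle of degree $k$ on $D$.

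Both sections have degree $g$, so they are linearly equivalent and $C_i^2=2$. It follows that $H\sim C_1+(g-2)\ell_t$, that $H^2=2g-2$, and by adjunction that $K_{\widetilde X}\sim-C_1-C_2$. Thus $\eta^*\omega_X$ is trivial. By \eqref{eq:norm} we have $h^1(\cO_X)=0$ and $h^2(\cO_X)=1$. So $\omega_X$ has a nonzero section, which vanishes nowhere.
\end{proof}

\begin{lem}\label{lem:equal}
We have $\cG(L_0)=X$ as schemes.
\end{lem}

\begin{proof}
The locus where the two schemes differ is closed and $\C^*$-invariant, so it suffices to compare them at the fixed points of $\cG(L_0)$. These are the coordinate subspaces whose index set $I$ contains no two distinct elements with sum $2m-1$, $2m$ or $2m+1$. This means that the distances $|i-m|$ for $i\in I$ are distinct, that $0$ and $1$ do not both occur, and that consecutive distances occur on the same side of $m$. Up to the symmetry $\sigma$, we are left with
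\[
I_1=\{0,\dots,m-1\}\qquad\text{and}\qquad I_2=\{0,\dots,m-2,m\}.
\]
The first is the point $U_0$, and the second is a point of $\ell_0\setminus D$.

A tangent vector of weight $k$ has the form $e_i\mapsto\varphi_ie_{i+k}$ for $i\in I$, where $\varphi_i=0$ unless $i+k\in\{0,\dots,2m\}\setminus I$. Put $n=2m-k$. The vector is tangent to $\cG(L_0)$ if and only if for all $i,j\in I$,
\begin{align*}
c_j\varphi_i&=c_i\varphi_j&&\text{if }i+j=n-1,\tag{T0}\\
b_j\varphi_i&=b_i\varphi_j&&\text{if }i+j=n,\tag{T1}\\
c_{j-1}\varphi_i&=c_{i-1}\varphi_j&&\text{if }i+j=n+1.\tag{T2}
\end{align*}
We make two observations about an interval $\{l,\dots,r\}\subset I$ with $r<m$ and $l+r\in\{n-1,n\}$.
\begin{itemize}
\item[(i)] The pairs with sum $n-1$ or $n$ form a path through the interval. By (T0) and (T1), if one $\varphi_i$ on the interval vanishes, then all do.
\item[(ii)] Suppose $l<j<r$ and $j+r=n+1$. The equations for the pairs $(j-1,r)$, $(j-1,r-1)$, $(j,r-1)$ and $(j,r)$ combine to $(\gamma_j-\gamma_r)\varphi_r=0$. So $\varphi$ vanishes on the interval.
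\end{itemize}

\emph{The point $I_2$.} The only weight $k\le 0$ is $k=-1$, which has a single unknown. For $k=1$ the unknowns $\varphi_{m-2}$ and $\varphi_m$ are related by (T0). Let $k\geq2$. If the unknown $\varphi_m$ is present, it vanishes by (T1) for $(m-k,m)$, since $b_m=0$. Then (T0) and (T2) with $j=m$ show that $\varphi_{m-1-k}$ and $\varphi_{m+1-k}$ vanish whenever they are present. For $k\leq m+1$ all other unknowns lie in $\{m+1-k,\dots,m-2\}$ and vanish by (i). For $k\geq m+2$ the unknowns are $\varphi_0,\dots,\varphi_n$. If $n=m-2$ they vanish by (ii) with $j=1$, where we use $m\geq4$. If $n<m-2$, then (T2) for $(0,n+1)$ gives $\varphi_0=0$, and (i) applies. So the tangent space has dimension at most two, and $\cG(L_0)=X$ near this point.

\emph{The point $I_1$.} For $k\leq m$ the unknowns are $\varphi_{m-k},\dots,\varphi_{m-1}$, and for $k>m$ they are $\varphi_0,\dots,\varphi_n$. By (i) each weight contributes at most one dimension. For $4\leq k\leq m+1$ there is no nonzero solution, by (ii) with $r=m-1$ and $j=m+2-k$. For $k\geq m+2$ there is none by (T2) for $(0,n+1)$. Note that for $k=6$ we have used (T2) only for the pair $(m-4,m-1)$.

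The coordinate ring $\Lambda$ of $\cG(L_0)$ in the chart centred at $U_0$ is positively graded. By what we have shown, it is a quotient of a polynomial ring in three variables of weights $1,2,3$. In turn $\Lambda$ maps onto the ring of \eqref{eq:hyp}, which has generators of the same weights and a single relation, of weight $6$. It remains to show that $\Lambda$ has a relation of weight $6$.

Otherwise there is a graded surjection $\Lambda\to\C[\epsilon]/(\epsilon^3)$ with $\epsilon$ of weight $3$. It gives an isotropic family with basis
\[
e_i+\epsilon\varphi_ie_{i+3}+\epsilon^2\psi_ie_{i+6}\qquad(i\in I_1),
\]
in which $\varphi_{m-3},\varphi_{m-2},\varphi_{m-1}$ are all nonzero by (i). The terms of order $\epsilon^2$ are the equations (T0)--(T2) for $\psi$ in weight $6$, with additional terms $\varphi_i\varphi_jM_a(e_{i+3},e_{j+3})$. By \eqref{eq:entries}, exactly one equation has a nonzero additional term, namely (T2) for the pair $(m-3,m-2)$. The other equations force $\psi=0$, and then this one fails.
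\end{proof}

The next lemma says that the net can be recovered from $X$. This is what will allow it to follow a deformation of $X$.

\begin{lem}\label{lem:coh}
The following hold on $X$.
\begin{itemize}
\item[(a)] $H^0(E)=V^*$ and $H^1(E)=H^2(E)=0$.
\item[(b)] Every endomorphism of $E$ is a scalar.
\item[(c)] $\Hom(Q,E)$ is the three-dimensional space of forms $M(x)$.
\item[(d)] $\Hom(E,Q)=0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) A section $\xi$ of $E$ assigns a linear functional $\xi_U$ to each $U\in X$. Along $\ell_t$ these are the restrictions of one functional on $U_t+U_{qt}$. Hence $\xi_U(v(t))$ has the same value for $U=U_t,U_{t/q},\dots,U_{t/q^{m-1}}$. As a function of $t$, this value is a section of $\cO_D(2m)$, that is, an element of $V^*$. After subtracting this element, $\xi$ vanishes at all $U_t$ and hence on all $\ell_t$. The spaces $U_t$ span $V$, so $H^0(E)=V^*$.

No nonzero vector lies in all $U_t$, so $H^2(E)=H^0(\cU)^*=0$. Theorem~\ref{thm:conv}(b) and its proof give $\ch_2(E)=\tau/2=1$. By \eqref{eq:norm} and Riemann--Roch on $\widetilde X$ and $D$,
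\[
\chi(E)=(m+g+1)-(g-m)=2m+1 .
\]
Thus $H^1(E)=0$.

(b) By (a), an endomorphism comes from a linear map of $V$ that preserves every $U_t$. This map preserves $U_t\cap U_{t/q^{m-1}}=\C v(t)$ for all $t\in\C^*$, so it is a scalar.

(c) By (a), $\Hom(Q,E)$ is the space of bilinear forms vanishing on $U\times U$ for all $U\in X$. Vanishing on every $U_t\times U_t$ means divisibility by $P$. The multiples of $P$ are spanned by the net and the symmetric form $(s-t)P$. The vector $v(t)+v(q^mt)$ belongs to a subspace in $\ell_t$ and is not isotropic for this last form.

(d) Let $\psi\colon E\to Q$. By (b), $M(x)\circ\psi$ is a scalar. By Theorem~\ref{thm:conv}(b), $x$ is a node of some $U\in X$, and there $M(x)\colon V/U\to U^*$ is not surjective. So the scalar is zero for every $x$. Now fix any $U\in X$. For $x\notin Z_U$ the kernel of $M(x)\colon V/U\to U^*$ is spanned by the class of $\kappa(x)$. The image of $\psi$ at $U$ lies in all these lines, which together span $V/U$. Hence it is zero.
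\end{proof}

\section{Smoothing}\label{sec:smooth}

In this section we deform $X$ inside the Grassmannian and prove Theorem~\ref{thm:main}. Let $\cN$ be the normal bundle of $X$, and let $\cN'\subset\cN$ be the image of $T_{\Gr}|_X$. The quotient $T^1=\cN/\cN'$ records the local deformations of the singularities.

\begin{lem}\label{lem:normal}
We have $H^1(\cN')=0$. The sheaf $T^1$ maps onto $T^1|_D\cong\cO_D(12)$ with kernel of finite length. Consequently $H^1(\cN)=0$, and $H^0(\cN)\to H^0(\cO_D(12))$ is surjective.
\end{lem}

\begin{proof}
Write $\cA_Y$ for the sheaf of differential operators of order at most one on the line bundle $H|_Y$. It is an extension of $T_Y$ by $\cO_Y$. There are exact sequences
\[
0\to\cA_X\to\cA_{\Gr}|_X\to\cN'\to0,\qquad 0\to\End_0E\to V\otimes E\to\cA_{\Gr}\to0,
\]
where $\End_0E$ is the bundle of traceless endomorphisms. On $X$ we have $H^1(E)=0$ and $H^2(\End_0E)=0$, by Lemma~\ref{lem:coh} and Serre duality. So
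\begin{equation}\label{eq:AGr}
H^1(\cA_{\Gr}|_X)=0,
\end{equation}
and for the first claim it suffices to prove $H^2(\cA_X)=0$.

Put $C=C_1+C_2$. Let $\widetilde\cA$ be the sheaf of operators on $\eta^*H$ whose symbol is tangent to $C$. It is an extension of $T_{\widetilde X}(-\log C)$ by $\cO_{\widetilde X}$. The space $H^2(T_{\widetilde X}(-\log C))$ is dual to $H^0(\Omega^1(\log C)(-C))\subset H^0(\Omega^1_{\widetilde X})=0$. Hence $H^2(\widetilde\cA)=0$.

Restricting to $C_1$ and $C_2$ and subtracting gives a map $\eta_*\widetilde\cA\to\cA_D$. In the chart \eqref{eq:ring} it is
\[
f_1\,\alpha\partial_\alpha+f_2\,\beta\partial_\beta+f_0\ \longmapsto\ \bigl(f_1(u,0)-f_2(0,u)\bigr)u\partial_u+f_0(u,0)-f_0(0,u).
\]
So its image consists of the sections of $\cA_D$ that vanish at $0$ and $\infty$. Since $H|_D$ has nonzero degree, $\cA_D$ is the non-split extension $\cO_D(1)^{\oplus2}$ of $\cO_D(2)$ by $\cO_D$. The image is therefore $\cO_D(-1)^{\oplus2}$, which has no cohomology. Hence the kernel has vanishing $H^2$. By \eqref{eq:ring} the kernel is a subsheaf of $\cA_X$ with quotient supported on $D$. Thus $H^2(\cA_X)=0$.

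By \eqref{eq:hyp}, $T^1|_D$ is a line bundle, and $X$ has normal crossings along $D\setminus\{0,\infty\}$. There $T^1$ is canonically the tensor product of the normal bundles of $C_1$ and $C_2$ \cite{Fri}. Factor the equation \eqref{eq:hyp} as $(z-y\lambda)(z+y\lambda)$, where $\lambda=\sqrt{u^2-4y}$ equals $u$ on $D$. To first order, the second factor is $2u^2\beta$ along $C_1$ and the first factor is $-2u^2\alpha$ along $C_2$. So the local generator of $T^1$ corresponds to a constant multiple of $u^{-4}\partial_\beta\otimes\partial_\alpha$. The same happens at $\infty$. Thus $T^1|_D$ has degree $C_1^2+C_2^2+4+4=12$.
\end{proof}

As $X$ is a local complete intersection, it follows that the Hilbert scheme of $\Gr$ is smooth at $[X]$. Let $B$ be a smooth irreducible Zariski neighbourhood of $[X]$, defined over $\R$, with members $X_b$. We shrink $B$ whenever necessary.

\begin{lem}\label{lem:K3}
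For general $b\in B$, the pair $(X_b,H)$ is a K3 surface of genus $g$. The resulting rational map from $B$ to $\mathcal F_g$ is dominant.
\end{lem}

\begin{proof}
Choose a section $\xi$ of $\cO_D(12)$ with simple zeros, none at $0$ or $\infty$. By Lemma~\ref{lem:normal}, there is a smooth curve in $B$ through $[X]$ whose tangent vector maps to $\xi$. Near a point of $D$ where $X$ has the equation $f=0$, the total space $\mathcal X$ over this curve has an equation $f+\epsilon\tilde\xi+O(\epsilon^2)=0$, with $\tilde\xi|_D=\xi$. Along $X$ it is therefore smooth, except for ordinary double points at the twelve zeros of $\xi$. By generic smoothness the general fibre is smooth. The properties $H^1(\cO)=0$ and $\omega\cong\cO$ pass from $X$ to nearby fibres, so the general fibre is a K3 surface with $H^2=2g-2$.

Suppose that $H=kH'$ on the geometric generic fibre. The class $H'$ is Galois invariant because the Picard group is torsion-free. By Tsen's theorem it is represented by a divisor on the generic fibre. Its closure in $\mathcal X$ is Cartier along a general line $\ell_t\subset X$. Since $X$ is integral, we get $1=H\cdot\ell_t=k\,H'\cdot\ell_t$. Thus $H$ is primitive.

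For general $S=X_b$, the cokernel of the Kodaira--Spencer map $H^0(\cN_S)\to H^1(T_S)$ embeds in $H^1(T_{\Gr}|_S)$. By \eqref{eq:AGr} and semicontinuity, this space embeds in $H^2(\cO_S)=\C$. Since $h^1(T_S)=20$, the map has rank at least $19$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:coh} and semicontinuity, we may assume that on every $X_b$ the dualizing sheaf is trivial and
\begin{equation}\label{eq:open}
H^0(E)=V^*,\qquad H^0(\cU)=0,\qquad\dim\Hom(Q,E)\leq3,\qquad\Hom(E,Q)=0.
\end{equation}
The numbers $H^2=2g-2$ and $\ch_2(E)=1$ are constant in the family. The bundle $Q^*\otimes E$ has rank $g$, and its second Chern character is $1-H^2$. Riemann--Roch on a smooth fibre gives
\[
\chi(Q^*\otimes E)\ =\ 2g+1-(2g-2)\ =\ 3,
\]
independently of $d$. By Serre duality $H^2(Q^*\otimes E)=0$. Hence $\Hom(Q,E)$ has dimension exactly three on every $X_b$.

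These spaces form a subbundle of $V^*\otimes V^*\otimes\cO_B$. Its fibre at $b$ consists of the bilinear forms for which all $U\in X_b$ are isotropic. Transposition is an involution of this bundle. It acts as $-1$ at $[X]$, and therefore everywhere. We obtain a family of alternating nets specializing to \eqref{eq:net}. After shrinking $B$ they are regular, and so define non-degenerate functionals $L_b$.

The flat family of the $X_b$ is a closed subscheme of the family of the $\cG(L_b)$. By Lemma~\ref{lem:equal} and flatness, its ideal restricts to zero on the fibre over $[X]$. By Nakayama's lemma and properness, the ideal vanishes after shrinking $B$. So $\cG(L_b)=X_b$ for all $b$, and Lemma~\ref{lem:K3} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The point $[X]$ is a smooth real point of $B$. So no neighbourhood of it in $B(\R)$ is covered by countably many proper subvarieties of $B$. By Lemma~\ref{lem:K3} there are real $b$, arbitrarily close to $[X]$, such that $S=X_b$ is a K3 surface whose Picard group over $\C$ is generated by $H$. The family of nets is defined over $\R$. For $b$ close enough, $L=L_b$ is real and positive definite after scaling, by Lemma~\ref{lem:pos}. Also $S(\R)\neq\emptyset$, because $X$ has smooth real points on the lines $\ell_t$ with $|t|=1$.

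Suppose that some $y$ is a node of infinitely many members of $S$. Then the nonzero section $\kappa(y)$ of $Q$ vanishes on a curve, whose class is a positive multiple of $H$. This gives a nonzero map $H\to Q$. Composing it with a nonzero map $E\to\det E=H$ contradicts \eqref{eq:open}. Thus $\rho$ is finite. It has degree two because $H^2=2(g-1)$.

Now \eqref{eq:double} applies, with a real form $\Delta$. By Lemma~\ref{lem:dict}, the rules for $L$ with real nodes and positive weights that contain a real point $y$ correspond to the real solutions of $\zeta^2=\Delta(y)$. This gives the stated count. It remains to show that $L$ is a positive multiple of integration against $\mu$.

The weights of a reduced rule are $w(z)=1/F(z,z)$, as one sees by writing $F$ in the Lagrange basis. So under \eqref{eq:dual} the form $F(x,x)$ corresponds to the trace of $\pi$. Let $\omega$ be a nonzero regular $2$-form on $S$, defined over $\R$. Together with \eqref{eq:dual}, it gives an isomorphism $\cO_\cZ(2d)\cong\omega_\cZ$ that takes $F(x,x)$ to $\pi^*\omega$. The residue $G\mapsto G\,dx_1\wedge dx_2/\zeta$ is another such isomorphism, and the two differ by a constant. Hence
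\[
|\pi^*\omega|\ =\ c\,F(x,x)\,\frac{dx_1\,dx_2}{\sqrt{\Delta}}\qquad\text{with } c>0.
\]
By Lemma~\ref{lem:dict}, $\cZ(\R)\to S(\R)$ is an $N$-sheeted covering of compact surfaces. We integrate the identity $L(f)=\sum_{z\in Z_U}f(z)/F(z,z)$ over $U\in S(\R)$ and obtain
\[
L(f)\int_{S(\R)}|\omega|\ =\ \int_{\cZ(\R)}\frac{f(x)}{F(x,x)}\,|\pi^*\omega|\ =\ 2c\int_{\Delta>0}f\,\frac{dx_1\,dx_2}{\sqrt\Delta}
\]
for all $f\in R_{2d}$. The integrals converge absolutely because $F(x,x)>0$ on $\PP^2(\R)$.
\end{proof}

\begin{ex}[$d=4$]
A Gaussian rule of degree $8$ has $15$ nodes, and general moments admit $16$ complex rules. For the measure in Theorem~\ref{thm:main}(b), the complex rules form a K3 surface of degree $58$ in $\Gr(5,11)$. The real nodes fill the region where a form of degree $22$ is nonnegative. \hfill$\diamond$
\end{ex}

\begin{rem}
The space $\mathcal F_g$ is of general type for $g\geq63$ \cite{GHS}. So for $d\geq7$, moments given by rational functions of free parameters cannot produce the general surface in Theorem~\ref{thm:main}(a).
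\end{rem}

\begin{rem}
Sending a point to the two rules through it maps $\PP^2$ to the Hilbert square of $S$. Our genera satisfy $(2m+1)^2-4(g-1)=5$. This is a solution of the Pell equation known to govern flops of Hilbert squares of K3 surfaces \cite[Section 13]{BM}.
\end{rem}

\section{Prescribed nodes in more variables}\label{sec:more}

If we allow families in which some points are nodes of infinitely many rules, then there is an elementary construction in every dimension. It starts from the measures of Berens, Schmid and Xu \cite{SX,BSX}. Let $e\colon\R^n\to\R^n$ be given by the elementary symmetric polynomials. It extends to a map $(\PP^1)^n\to\PP^n$. For a measure $\nu$ on $\R$, let $\mu_n(\nu)$ be the image under $e$ of
\[
\frac1{n!}\prod_{i<j}(t_i-t_j)^2\,d\nu(t_1)\cdots d\nu(t_n).
\]

\begin{prop}\label{prop:sym}
Let $n,d\geq1$ and let $\nu$ be non-degenerate in degree $d+n-1$. Then $\mu_n(\nu)$ is non-degenerate in degree $d$, and every point of $e(\R^n)$ is a node of a Gaussian rule of degree $2d$ for it.
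\end{prop}

\begin{proof}
If $p\ne0$ has degree at most $d$, then $(p\circ e)\prod_{i<j}(t_i-t_j)$ is nonzero and has degree at most $d+n-1$ in each variable. This gives non-degeneracy.

We prescribe the node $e(s_1,\dots,s_n)$ by induction on $n$. The case $n=1$ is in \cite{BKRSV}. Take the Gaussian rule of degree $2(d+n-1)$ for $\nu$ through $s_1$, and apply it in each variable. As in \cite{SX,BSX}, this gives a rule of degree $2d$ for $\mu_n(\nu)$, with one node for each $n$-element subset of the $d+n$ univariate nodes.

The subsets containing $s_1$ give nodes on the hyperplane spanned by $e(\{s_1\}\times\R^{n-1})$, on which the elementary symmetric polynomials in $t_2,\dots,t_n$ are affine coordinates. By exactness of the univariate rule, the contribution of these nodes is $w(s_1)$ times the integral against $\mu_{n-1}((t-s_1)^2\nu)$. The measure $(t-s_1)^2\nu$ is non-degenerate in degree $d+n-2$. So we may replace this contribution by a Gaussian rule through $e(s_2,\dots,s_n)$. The result has at most $\binom{d+n-1}{n}+\binom{d+n-1}{n-1}=\binom{d+n}{n}$ nodes, and is therefore Gaussian.
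\end{proof}

These rules can be computed from $n$ of the generalized eigenvalue problems in \cite{BKRSV}. For $n=2$ they sweep out a ruled surface. Along each ruling only $d+1$ nodes move, so the finiteness hypothesis of Theorem~\ref{thm:conv}(c) fails. We have not classified the families for which it fails, and the following questions remain open.

\begin{problem}
Let $d\geq3$ and let $L$ be a non-degenerate functional on ternary forms of degree $2d$. Is $\dim\cG(L)\leq2$? Is every irreducible surface in $\cG(L)$ birational to a ruled surface or to a K3 surface? Which varieties take the place of K3 surfaces for $n\geq3$?
\end{problem}

\end{document}
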